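# THE GENERAL VISCOSITY METHOD FOR SET-VALUED NONEXPANSIVE MAPPINGS AND A VARIATIONAL INEQUALITY FOR INVARIANT SETS

Claude

*Autonomous unpublished manuscript*

*We study the general viscosity method for a compact-valued nonexpansive mapping $T$ of a Hilbert space, allowing every selection at every step. We assume no endpoint condition, no condition on the best approximation operator, no convexity of the values and no fixed point. Under the step conditions of Marino and Xu, the set of all possible $n$-th iterates converges in the Hausdorff metric if and only if a variational inequality, whose unknown is a compact invariant set, has a solution. The limit is then the least solution. A solution exists whenever the set reachable under $T$ from each point is relatively compact. In the gradient case the limit contains an orbit of minimal long-run average cost. Finite families, with or without a common fixed point, are included.*

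**Keywords:** Viscosity method, Variational inequality, Invariant set, Nonexpansive set-valued mapping, Minimization problem.

**MSC2020:** 47H09, 47H04, 47J25

## 1. Introduction

Let $H$ be a real Hilbert space. Let $A:H\to H$ be $L$-Lipschitz and strongly monotone with coefficient $\overline\gamma>0$, that is,

$$\langle Ax-Ay,x-y\rangle\ge\overline\gamma\|x-y\|^2,\qquad(x,y\in H).$$

Let $f:H\to H$ be $\beta$-Lipschitz, let $\gamma\ge0$, and suppose that $\mu:=\overline\gamma-\gamma\beta>0$. These data are fixed throughout. We call a positive sequence $\{a_n\}$ *admissible* if $a_n\to0$, $\sum a_n=\infty$, and

$$\sum|a_{n+1}-a_n|<\infty\quad\text{or}\quad a_{n+1}/a_n\to1. \tag{1.1}$$

Building on work of Browder [1], Halpern [2], Wittmann [3], Moudafi [4] and Xu [5], Marino and Xu [6] considered the iteration

$$x_{n+1}=a_n\gamma f(x_n)+(I-a_nA)Tx_n,\qquad(n\ge0), \tag{1.2}$$

with $A$ linear, $f$ a contraction and $\{a_n\}$ admissible. If $T$ is single-valued and nonexpansive with fixed point set $F(T)\neq\emptyset$, then $\{x_n\}$ converges strongly to the point $q\in F(T)$ satisfying

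$$\langle(A-\gamma f)q,p-q\rangle\ge0,\qquad(p\in F(T)). \tag{1.3}$$

For a set-valued nonexpansive $T$, the set $F(T)$ need not be convex, and a point of $Tx$ may be farther from a fixed point than $x$ is. The usual convergence theorems exclude this behaviour by assumption. Pietramala [7] obtained Mosco convergence of approximating fixed point sets when $T$ has a unique fixed point $z$ and $Tz=\{z\}$. Later results use the endpoint condition $Tp=\{p\}$ for all $p\in F(T)$, as in [8], or a condition on the best approximation operator $P_Tx=\{y\in Tx:\|x-y\|=\operatorname{dist}(x,Tx)\}$, as in [9]. Eslamian and Nourouzi [10] solved (1.3) over the common fixed points of a finite family by selecting points of $P_{T_i}x_n$. They require each $P_{T_i}$ to be quasi-nonexpansive, with $I-P_{T_i}$ demiclosed at zero.

This paper determines what the method does when these assumptions are dropped. We read (1.2) as an inclusion and consider the set $X_n$ of all possible values of $x_n$. For any compact-valued nonexpansive $T$ and admissible steps, Theorem 2.1 shows that $\{X_n\}$ converges in the Hausdorff metric exactly when a version of (1.3) for compact invariant sets is solvable. The limit is the least solution, and it is also the limit of the set-valued analogue of Browder's curve. Solvability follows from relative compactness of the reachable sets of $T$; in finite dimensions it is equivalent to their boundedness. We then describe the cluster points of individual sequences, characterize when all of them converge, and identify the associated minimization problem. Invariant sets cannot be replaced here by approximating fixed point sets, which can diverge even for a convex-valued mapping of a compact convex subset of $\mathbb R^3$ (Example 2).

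The closest earlier result on limits of invariant sets that we know is due to Leśniak, Snigireva, Strobin and Vince [11]. They prove convergence of the attractors of certain iterated function systems at the threshold of contractivity, in Banach spaces and under a periodicity assumption. Renault [12] proved that long-run values exist for nonexpansive correspondences on precompact metric spaces. There the averaging acts on a payoff, whereas in (1.2) it changes the dynamics. Our main step, Lemma 4, compares two iterations with very different step sizes through an unperturbed orbit placed halfway between them. Its use of a favourable time window is related to [12]. The use of invariant measures in Lemma 6 is in the spirit of the vanishing discount theorem of [13].

We now fix the notation. Let $K(H)$ be the family of nonempty compact subsets of $H$, and put

$$e(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y),\qquad\mathfrak h(X,Y)=\max\{e(X,Y),e(Y,X)\}.$$

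The space $(K(H),\mathfrak h)$ is complete, and a sequence in it is relatively compact if the union of its terms is relatively compact. We write $P_Qx$ for the set of points of $Q$ nearest to $x$.

From now on $T:H\to K(H)$ is nonexpansive: $\mathfrak h(Tx,Ty)\le\|x-y\|$. A mapping defined on a closed convex set $C$ is covered by composing it with $P_C$. For $a\ge0$ put

$$g(x,y)=Ay-\gamma f(x),\qquad W_ax=\{y-a\,g(x,y):y\in Tx\},\qquad W_aX=\bigcup_{x\in X}W_ax.$$

Thus $W_0=T$, and (1.2) becomes $x_{n+1}\in W_{a_n}x_n$. The graph of $T$ over a compact set is compact, so $W_a$ maps $K(H)$ into itself.

**Definition 1.1.** An *orbit* is a finite or infinite sequence with $p_n\in Tp_{n-1}$. A nonempty set $Q$ is *invariant* if $TQ\subset Q$. In that case $\operatorname{dist}(p_n,Q)$ is nonincreasing along every orbit. An infinite orbit along which it is constant is called *parallel* to $Q$.

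**Definition 1.2.** An invariant set $Q\in K(H)$ *solves the variational inequality* (VI) if, for every orbit $\{p_n\}$ parallel to $Q$, there is an orbit $\{q_n\}$ with $q_n\in P_Qp_n$ and

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\langle Aq_n-\gamma f(q_{n-1}),\,p_n-q_n\rangle\ge0. \tag{VI}$$

For $Q=\{q\}$ and a constant orbit, this is the inequality (1.3).

**Lemma 1.** *Let $a_*=\mu/L^2$. For $0\le a\le a_*$, the mapping $W_a$ is $(1-a\mu/2)$-Lipschitz on $K(H)$. If $T$ has a bounded invariant set, then every bounded set is contained in a closed bounded set $D$ such that $W_aD\subset D$ for all $a\in[0,a_*]$.*

*Proof.* The Lipschitz constant of $I-aA$ is at most

$$(1-2a\overline\gamma+a^2L^2)^{1/2}\le1-a\overline\gamma+a^2L^2/2.$$

Adding $a\gamma\beta$ gives the first assertion. If $B$ is bounded and invariant and $M_0=\sup_{B\times B}\|g\|$, then

$$e(W_ax,B)\le(1-a\mu/2)\operatorname{dist}(x,B)+aM_0.$$

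Take $D=\{x:\operatorname{dist}(x,B)\le r\}$ with $r\ge2M_0/\mu$ large enough. □

As in Hutchinson [14], for $0<t\le a_*$ there is a unique $Z_t\in K(H)$ fixed by $W_t$. We shall study the two schemes

$$X_{n+1}=W_{a_n}X_n\quad(X_0\in K(H)),\qquad\qquad Z_t=W_tZ_t. \tag{1.4}$$

A *string* is a finite sequence $\mathbf a=(a_1,\dots,a_N)$ in $[0,a_*]$. We put

$$|\mathbf a|=\sum_{k=1}^Na_k,\qquad v(\mathbf a)=a_1+\sum_{k=1}^{N-1}|a_{k+1}-a_k|+a_N,\qquad W_{\mathbf a}=W_{a_N}\cdots W_{a_1}.$$

Note that $a_k\le v(\mathbf a)/2$. An *$\mathbf a$-run* is a sequence $x_0,\dots,x_N$ with

$$x_k=u_k-a_kg(x_{k-1},u_k),\qquad u_k\in Tx_{k-1}.$$

Orbits are runs with zero steps. Two runs $x,z$ of equal length, with intermediate points $u_k,w_k$, are *coupled* if

$$\|u_k-w_k\|\le\|x_{k-1}-z_{k-1}\|\quad\text{for all }k.$$

Their strings may differ. By nonexpansiveness, a run can be coupled with a run having any prescribed starting point and any prescribed string of the same length. This is Nadler's selection procedure [15], and it applies equally to infinite runs. For any sequence $x$ we abbreviate $g_k(x)=g(x_{k-1},x_k)$.

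**Convention.** In Lemmas 2–7, $T$ is assumed to have a bounded invariant set. We choose $D$ as in Lemma 1, large enough to contain the given sets and starting points. Every run used starts within distance $\operatorname{diam}D+1$ of $D$. By Lemma 1, these runs and their intermediate points stay in a fixed ball, and $M$ denotes a bound for $\|g\|$ on pairs of points of that ball. The constants in $O(\cdot)$ depend only on this ball and on $A,\gamma,f$. In particular, they do not depend on the lengths of the runs.

**Lemma 2.** *Let $x$ be an $\mathbf a$-run of length $N$, with $|\mathbf a|=\delta\le1$.*

(i) *If $Y$ is invariant, then $\operatorname{dist}(x_l,Y)\le\operatorname{dist}(x_k,Y)+M\delta$ for $k\le l$.*

(ii) *If $p$ is an orbit coupled with $x$, then $\|x_k-p_k\|\le\|x_0-p_0\|+M\delta$ for all $k$, and*

$$\|x_N-p_N\|^2\le\|x_0-p_0\|^2-2\sum_{k=1}^Na_k\langle g_k(x),x_k-p_k\rangle+O(\delta^2). \tag{1.5}$$

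(iii) *If $z$ is a sequence with $\|x_j-z_j\|^2=r^2+O(\varepsilon)$ for $j=k-1,k$, then*

$$\langle g_k(x)-g_k(z),x_k-z_k\rangle\ge\mu r^2-O(\varepsilon).$$

*Moreover, for arbitrary strings $\mathbf a,\mathbf s$ of equal length and nonempty compact $X\subset D$,*

$$\mathfrak h(W_{\mathbf a}X,W_{\mathbf s}X)\le M\sum_k|a_k-s_k|. \tag{1.6}$$

*Proof.* Part (i) and the first inequality in (ii) follow from $\|x_k-u_k\|\le Ma_k$. Next,

$$\|x_{k-1}-p_{k-1}\|^2\ge\|u_k-p_k\|^2\ge\|x_k-p_k\|^2+2a_k\langle g(x_{k-1},u_k),x_k-p_k\rangle,$$

and $\|g(x_{k-1},u_k)-g_k(x)\|\le LMa_k$. Summation gives (1.5).

With $d_j=\|x_j-z_j\|$, the inner product in (iii) is at least $\overline\gamma d_k^2-\frac{\gamma\beta}2(d_{k-1}^2+d_k^2)$. Finally, (1.6) follows by induction from Lemma 1 and $\mathfrak h(W_aX,W_sX)\le M|a-s|$. □

## 2. General iterative process for sets

We treat the two schemes in (1.4) together. A sequence $\{Y_n\}\subset K(H)$ with bounded union is called a *viscosity sequence* if, for every $\delta>0$, there are indices $n'=n'(n)\to\infty$ and strings $\mathbf a^n$, defined for large $n$, such that

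$$|\mathbf a^n|=\delta,\qquad v(\mathbf a^n)\to0,\qquad\mathfrak h(Y_n,W_{\mathbf a^n}Y_{n'})\to0. \tag{2.1}$$

**Lemma 3.** *If $\{a_n\}$ is admissible and $t_n\to0^+$, then $\{X_n\}$ and $\{Z_{t_n}\}$ are viscosity sequences. Every cluster point $Y\in K(H)$ of a viscosity sequence satisfies $TY=Y$.*

*Proof.* After discarding finitely many terms we have $a_n\le a_*$. Taking $D\supset X_0$ gives $X_n\subset D$. Also $Z_t=\lim_kW_t^kX_0\subset D$.

For $X_n$, let $n'<n$ be the largest index with $a_{n'}+\dots+a_{n-1}\ge\delta$, and use the string $(a_{n'},\dots,a_{n-1})$. Then $n'\to\infty$, the sum of the string tends to $\delta$, and its variation $v$ tends to zero by (1.1). For $Z_{t_n}$, take $n'=n$ and a string of $\lceil\delta/t_n\rceil$ entries equal to $t_n$. In both cases, rescaling the string to have sum $\delta$ gives (2.1), by (1.6).

Now let $\{Y_n\}$ be any viscosity sequence. Applying (1.6) to $(\mathbf a,0)$ and $(0,\mathbf a)$ gives

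$$\mathfrak h(TW_{\mathbf a}X,W_{\mathbf a}TX)\le Mv(\mathbf a).$$

Hence (2.1) and Lemma 1 imply

$$\limsup_n\mathfrak h(TY_n,Y_n)\le e^{-\mu\delta/2}\operatorname{diam}D.$$

Let $\delta\to\infty$. □

For $X,X'\in K(H)$, write $X\xrightarrow{\delta}X'$ if $W_{\mathbf a^n}X\to X'$ for some strings with $|\mathbf a^n|=\delta$ and $v(\mathbf a^n)\to0$. The next lemma compares two such limits even when their strings are unrelated.

**Lemma 4.** *Let $X,X',Y,Y'$ be nonempty compact subsets of $D$ with $TY=Y$ and $TY'=Y'$. If $0<\delta\le1$, $X\xrightarrow{\delta}X'$ and $Y\xrightarrow{\delta}Y'$, then*

$$e(X',Y')^2\le(1-2\mu\delta)\,e(X,Y)^2+O(\delta^{3/2}).$$

*Proof.* Put $\rho=e(X,Y)$ and $\rho'=e(X',Y')$. We may assume that

$$\rho'^2\ge(1-2\mu\delta)\rho^2. \tag{2.2}$$

Since $TY=Y$, comparison with the zero string in (1.6) gives $\mathfrak h(Y,Y')\le M\delta$.

First choose $\mathbf s=(s_1,\dots,s_N)$ with $|\mathbf s|=\delta$ and $e(W_{\mathbf s}Y,Y')\le\delta^2$. Then choose $\mathbf t=(t_1,\dots,t_J)$ with

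$$|\mathbf t|=\delta,\qquad Nv(\mathbf t)\le\delta^2,\qquad e(X',W_{\mathbf t}X)\le\delta^2.$$

Each $t_k$ is at most $\delta^2/(2N)$, so $J\ge2N$. There is a $\mathbf t$-run $x$ with $x_0\in X$ and $\operatorname{dist}(x_J,Y')\ge\rho'-\delta^2$.

*Step 1: an intermediate orbit.* Let $m_0$ be the midpoint of $x_0$ and a point of $P_Yx_0$. Let $m$ be an orbit from $m_0$ coupled with $x$. Then $\|x_0-m_0\|\le\rho/2$, and $\operatorname{dist}(m_k,Y)\le\rho/2$ for every $k$. Put

$$\varphi_k=\langle g_k(x),x_k-m_k\rangle,\qquad\Sigma=\sum_{k=1}^Jt_k\varphi_k.$$

Then $\varphi_k=O(1)$, and (1.5) gives

$$\|x_J-m_J\|^2\le\rho^2/4-2\Sigma+O(\delta^2). \tag{2.3}$$

*Step 2: a window of length $N$.* For $1\le k\le N$ we have $\sum_{l=1}^{J-N}|t_l-t_{l+k}|\le Nv(\mathbf t)$. The sum $\sum_{l=1}^{J-N}t_{l+k}\varphi_{l+k}$ omits only $N$ terms of $\Sigma$. Consequently

$$\sum_{l=1}^{J-N}t_l\varphi_{l+k}=\Sigma+O(\delta^2).$$

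Multiplying by $s_k$ and summing over $k$, we obtain

$$\sum_{l=1}^{J-N}t_l\sum_{k=1}^Ns_k\varphi_{l+k}=\delta\Sigma+O(\delta^3).$$

The weights $t_1,\dots,t_{J-N}$ have sum between $\delta-\delta^2/2$ and $\delta$, and $\Sigma=O(\delta)$. So there is $l\in\{1,\dots,J-N\}$ with

$$\sum_{k=1}^Ns_k\varphi_{l+k}\le\Sigma+O(\delta^2). \tag{2.4}$$

*Step 3: the second run.* Let $z$ be an $\mathbf s$-run with $z_0\in P_Ym_l$, coupled with $m_l,\dots,m_{l+N}$. Put $\psi_k=\langle g_k(z),z_k-m_{l+k}\rangle$. By (1.5),

$$\|z_N-m_{l+N}\|^2\le\rho^2/4-2\sum_{k=1}^Ns_k\psi_k+O(\delta^2). \tag{2.5}$$

Since $Y'$ is invariant and $z_N\in W_{\mathbf s}Y$,

$$\operatorname{dist}(m_J,Y')\le\operatorname{dist}(m_{l+N},Y')\le\|z_N-m_{l+N}\|+\delta^2.$$

Thus $\rho'\le\|x_J-m_J\|+\|z_N-m_{l+N}\|+2\delta^2$. Squaring, and using $(a+b)^2\le2a^2+2b^2$ together with (2.3)–(2.5), we find

$$\rho'^2\le\rho^2-4\sum_{k=1}^Ns_k(\varphi_{l+k}+\psi_k)+O(\delta^2). \tag{2.6}$$

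*Step 4: the orbit stays almost halfway.* For $0\le k\le N$ put $\xi_k=x_{l+k}-m_{l+k}$ and $\zeta_k=z_k-m_{l+k}$. Both have norm at most $\rho/2+M\delta$. By Lemma 2(i),

$$\operatorname{dist}(x_{l+k},Y')\ge\rho'-\delta^2-M\delta,\qquad\operatorname{dist}(z_k,Y')\le2M\delta.$$

Hence $\|\xi_k-\zeta_k\|\ge\rho'-O(\delta)$. From (2.2) and the parallelogram law,

$$\|\xi_k-\zeta_k\|^2=\rho^2+O(\delta),\qquad\|\xi_k+\zeta_k\|^2=O(\delta).$$

For $1\le k\le N$, Lemma 2(iii) now gives

$$\begin{aligned}
2(\varphi_{l+k}+\psi_k)&=\langle g_{l+k}(x)-g_k(z),\xi_k-\zeta_k\rangle+\langle g_{l+k}(x)+g_k(z),\xi_k+\zeta_k\rangle\\
&\ge\mu\rho^2-O(\sqrt\delta).
\end{aligned}$$

Substitution in (2.6) completes the proof. □

**Lemma 5.** *A relatively compact viscosity sequence converges, and its limit solves* (VI).

*Proof.* Let $\Omega$ be the set of cluster points, and let $d$ be its $\mathfrak h$-diameter. By (2.1) and relative compactness, for each $Y'\in\Omega$ and $\delta>0$ there is $Y\in\Omega$ with $Y\xrightarrow{\delta}Y'$. Lemmas 3 and 4 therefore give

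$$d^2\le(1-2\mu\delta)d^2+O(\delta^{3/2})$$

for all small $\delta$. Hence $d=0$. The sequence converges to a set $Q$ with $TQ=Q$ and $Q\xrightarrow{\delta}Q$ for every $\delta>0$.

Let $p$ be an orbit parallel to $Q$, at distance $\rho$, and enlarge $D$ to contain $p_0$. Choose $q_0\in P_Qp_0$. Let $m$ be an orbit from $(p_0+q_0)/2$ coupled with $p$, and let $q$ be an orbit from $q_0$ coupled with $m$. Then $q_n\in Q$, and

$$\rho\le\|p_n-q_n\|\le\|p_n-m_n\|+\|m_n-q_n\|\le\rho/2+\rho/2.$$

So $q_n\in P_Qp_n$ and $m_n=(p_n+q_n)/2$ for every $n$. Put $\varphi_n=\langle g_n(q),p_n-q_n\rangle$.

Fix $\delta\in(0,1]$ and a string $\mathbf s$ of length $N$ with $|\mathbf s|=\delta$ and $e(W_{\mathbf s}Q,Q)\le\delta^2$. For $n\ge0$, let $z$ be an $\mathbf s$-run from $q_n$ coupled with $m_n,\dots,m_{n+N}$. Lemma 2 gives

$$\|z_k-m_{n+k}\|\le\rho/2+M\delta,\qquad\|z_k-p_{n+k}\|\ge\rho-M\delta.$$

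It follows that

$$\|z_k-q_{n+k}\|^2=2\|z_k-m_{n+k}\|^2+\rho^2/2-\|z_k-p_{n+k}\|^2=O(\delta).$$

Also $\|z_N-m_{n+N}\|\ge\rho/2-\delta^2$, because $\operatorname{dist}(m_{n+N},Q)=\rho/2$. Thus (1.5) yields

$$-O(\delta^2)\le2\sum_{k=1}^Ns_k\langle g_k(z),m_{n+k}-z_k\rangle=\sum_{k=1}^Ns_k\varphi_{n+k}+O(\delta^{3/2}).$$

Average over $n=0,\dots,J-1$ and let $J\to\infty$. Since $\{\varphi_n\}$ is bounded,

$$\liminf_{J\to\infty}\frac1J\sum_{n=1}^J\varphi_n\ge-O(\sqrt\delta).$$

Letting $\delta\to0$ proves (VI). □

The next two lemmas provide the compactness needed in Lemma 5.

**Lemma 6.** *If $Q$ solves* (VI) *and $\{Y_n\}$ is a viscosity sequence, then $e(Y_n,Q)\to0$.*

*Proof.* Suppose that $\rho=\limsup_ne(Y_n,Q)>0$.

*Step 1: almost parallel orbits that violate the inequality.* Let $0<\delta\le1$. By (2.1) there are a string $\mathbf a$ with $|\mathbf a|=\delta$ and $v(\mathbf a)\le\delta^3$, and an $\mathbf a$-run $x_0,\dots,x_N$ in $D$, such that

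$$\operatorname{dist}(x_0,Q)\le\rho+\delta^2,\qquad\operatorname{dist}(x_N,Q)\ge\rho-\delta^2.$$

Choose $q_0\in P_Qx_0$. Let $p$ be an orbit from $(x_0+q_0)/2$ coupled with $x$, and let $q$ be an orbit from $q_0$ coupled with $p$. Then $q_k\in Q$, and

$$\|p_k-q_k\|\le\frac{\rho+\delta^2}2,\qquad\|x_k-p_k\|\le\frac\rho2+O(\delta),\qquad\operatorname{dist}(x_k,Q)\ge\rho-O(\delta).$$

By the triangle inequality and the parallelogram law,

$$\|x_k-q_k\|=\rho+O(\delta),\qquad\|x_k+q_k-2p_k\|=O(\sqrt\delta), \tag{2.7}$$

and

$$\|p_k-q_k\|=\rho/2+O(\delta),\qquad\operatorname{dist}(2p_k-q_k,Q)\ge\rho-O(\sqrt\delta). \tag{2.8}$$

Moreover, $\|x_0-p_0\|\le\rho/2+O(\delta^2)$ and $\|x_N-p_N\|\ge\rho/2-O(\delta^2)$. So (1.5) gives

$$\sum_ka_k\langle g_k(x),x_k-p_k\rangle\le O(\delta^2).$$

By (2.7), both $x_k-p_k$ and $p_k-q_k$ equal $(x_k-q_k)/2+O(\sqrt\delta)$. Lemma 2(iii) then implies

$$\sum_{k=1}^N\frac{a_k}\delta\langle g_k(q),p_k-q_k\rangle\le-\frac{\mu\rho^2}2+O(\sqrt\delta). \tag{2.9}$$

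*Step 2: an invariant measure.* Carry out Step 1 with $\delta=1/j$, marking the resulting objects by $j$. Let $\omega^j$ be the sequence of pairs $(p_k^j,q_k^j)$, made infinite by repeating its last term. All the points $p_k^j$ lie in a closed ball $B$ of a separable closed subspace. Give $B$ the weak topology and $Q$ the norm topology. Then $\Lambda=(B\times Q)^{\mathbb N_0}$ is compact and metrizable. Let $\sigma$ be the shift on $\Lambda$.

Let $\nu_j$ be the probability measure that places mass $a_k^j/\delta$ at $\sigma^{k-1}\omega^j$, for $1\le k\le N_j$. It differs from its image under $\sigma$ by at most $v(\mathbf a^j)/\delta\le j^{-2}$ in total variation. Hence a subsequence converges weak* to a $\sigma$-invariant probability measure $\nu$.

For $\omega=(p_k,q_k)_{k\ge0}\in\Lambda$ put $\varphi(\omega)=\langle g(q_0,q_1),p_1-q_1\rangle$. This function is continuous, so (2.9) gives

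$$\int\varphi\,d\nu\le-\mu\rho^2/2. \tag{2.10}$$

*Step 3: the measure is carried by parallel orbits.* Let $\omega=(p_k,q_k)$ belong to the support of $\nu$. The last $j$ indices carry $\nu_j$-mass at most $1/j$. Therefore $\omega$ is a limit, along a subsequence, of shifts $\sigma^{l_j}\omega^j$ with $l_j+j\le N_j$. Denote their first components by $\tilde p_k^j$. For fixed $k$ and large $j$ we have $\tilde p_{k+1}^j\in T\tilde p_k^j$, and by (2.8),

$$\tilde p_k^j\rightharpoonup p_k,\qquad\|\tilde p_k^j-q_k\|\to\rho/2,\qquad\liminf_j\operatorname{dist}(2\tilde p_k^j-q_k,Q)\ge\rho.$$

For $z\in Q$, expand $\|2(\tilde p_k^j-q_k)-(z-q_k)\|^2$ and pass to the limit. This gives $4\langle p_k-q_k,z-q_k\rangle\le\|z-q_k\|^2$, whence

$$\|p_k-z\|^2\ge\|p_k-q_k\|^2+\tfrac12\|z-q_k\|^2.$$

Thus $P_Qp_k=\{q_k\}$.

Next we use a quantitative form of the usual demiclosedness argument (compare [10, Lemma 7]). Weak convergence gives

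$$\theta_k:=\lim_j\|\tilde p_k^j-p_k\|^2=\rho^2/4-\|p_k-q_k\|^2.$$

Choose $y_j\in Tp_k$ with $\|\tilde p_{k+1}^j-y_j\|\le\|\tilde p_k^j-p_k\|$. Since $Tp_k$ is compact, a subsequence of $\{y_j\}$ converges to some $y\in Tp_k$. Then $\theta_{k+1}+\|p_{k+1}-y\|^2\le\theta_k$, and consequently

$$\operatorname{dist}(p_{k+1},Tp_k)^2\le\|p_{k+1}-q_{k+1}\|^2-\|p_k-q_k\|^2.$$

The right side is a bounded Borel function of $\omega$. It is nonnegative on the support of $\nu$, and its integral is zero by invariance. It therefore vanishes almost everywhere.

For $\nu$-almost every $\omega$, then, $\{p_k\}$ is an orbit parallel to $Q$, and $\{q_k\}$ is its only sequence of nearest points. By (VI),

$$\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\varphi(\sigma^k\omega)\ge0\quad\text{almost everywhere}.$$

Since $\varphi$ is bounded, Fatou's lemma gives $\int\varphi\,d\nu\ge0$. This contradicts (2.10). □

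Let $R(x)=\bigcup_{n\ge0}T^n\{x\}$ denote the set of points reachable from $x$.

**Lemma 7.** *If $R(x)$ is relatively compact for every $x\in H$, then every viscosity sequence $\{Y_n\}$ is relatively compact.*

*Proof.* We have $e(R(x),R(y))\le\|x-y\|$. Hence, for compact $E$, the closure of $\bigcup_{x\in E}R(x)$ is a compact invariant set containing $E$. Put

$$\chi=\inf_{E\in K(H)}\limsup_ne(Y_n,E)\le\operatorname{diam}D.$$

Fix $\delta\in(0,1]$. Choose a compact invariant set $E$ with $\limsup_ne(Y_n,E)<\chi+\delta^2$. Then choose a compact invariant set

$$E'\supset E\cup\{q'-\sqrt\delta\,g(q,q'):q,q'\in E\}.$$

Since $\limsup_ne(Y_n,E')\ge\chi$, (2.1) supplies an $\mathbf a$-run $x$ in $D$ with $|\mathbf a|=\delta$ and

$$\operatorname{dist}(x_0,E)\le\chi+\delta^2,\qquad\operatorname{dist}(x_N,E')\ge\chi-\delta^2.$$

Let $q$ be an orbit coupled with $x$, with $q_0\in P_Ex_0$. It starts within distance $\operatorname{diam}D+1$ of $D$, so the constants below do not depend on $E$ or $E'$. By Lemma 2,

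$$\|x_k-q_k\|\le\chi+O(\delta),\qquad\operatorname{dist}(x_k,E')\ge\chi-O(\delta).$$

Both $q_k$ and $q_k-\sqrt\delta\,g_k(q)$ belong to $E'$. Therefore

$$\|x_k-q_k\|^2=\chi^2+O(\delta),\qquad\|x_k-q_k+\sqrt\delta\,g_k(q)\|^2\ge\chi^2-O(\delta).$$

It follows that $\langle g_k(q),x_k-q_k\rangle\ge-O(\sqrt\delta)$. Lemma 2(iii) and (1.5) now give

$$\chi^2-O(\delta^2)\le\|x_N-q_N\|^2\le\chi^2-2\mu\delta\chi^2+O(\delta^{3/2}).$$

Letting $\delta\to0$, we obtain $\chi=0$. As each $Y_n$ is compact, $\bigcup_nY_n$ is totally bounded. □

The following example shows that (VI) can have many solutions, and that the least one need not be the least invariant set.

**Example 1.** Let $H=\mathbb R$, $Tx=[-|x|,|x|]$, $A=I$ and $\gamma f\equiv u$. The compact invariant sets are the intervals $[-r,r]$, $r\ge0$. An orbit parallel to $[-r,r]$ at distance $\rho>0$ has the form $p_n=\varepsilon_n(r+\rho)$ with arbitrary signs $\varepsilon_n$. The corresponding terms in (VI) are $(r-\varepsilon_nu)\rho$. Thus $[-r,r]$ solves (VI) exactly when $r\ge|u|$.

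We can now prove the main theorem.

**Theorem 2.1.** *Let $T:H\to K(H)$ be nonexpansive. Let $A$ be Lipschitz and strongly monotone with coefficient $\overline\gamma$, let $f$ be $\beta$-Lipschitz, and let $\gamma\ge0$ satisfy $\gamma\beta<\overline\gamma$. For the schemes (1.4), the following are equivalent.*

(a) *The variational inequality* (VI) *has a solution.*

(b) *Either $\{X_n\}$ converges in $K(H)$ for some $X_0$ and some admissible $\{a_n\}$, or $\{Z_{t_n}\}$ converges in $K(H)$ for some $t_n\to0^+$.*

(c) *There is $Q_*\in K(H)$ such that, for every $X_0\in K(H)$ and every admissible $\{a_n\}$,*

$$\lim_{n\to\infty}\mathfrak h(X_n,Q_*)=0=\lim_{t\to0^+}\mathfrak h(Z_t,Q_*).$$

*In this case $TQ_*=Q_*$, and $Q_*$ is a solution of* (VI) *contained in every other solution.*

*These conditions hold if $R(x)$ is relatively compact for every $x\in H$. If $\dim H<\infty$, they hold if and only if $R(x)$ is bounded for some $x$.*

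*Proof.* Assume (a), and let $Q$ be any solution. It is a bounded invariant set, so Lemmas 2–6 apply. Let $\{Y_n\}$ be a viscosity sequence. By Lemma 6, $e(Y_n,Q)\to0$, so $\bigcup_nY_n$ is relatively compact. By Lemma 5, $\{Y_n\}$ converges to a solution $Y$, and $Y\subset Q$. Since $Q$ was arbitrary, $Y$ is the least solution. In particular, it is the same set $Q_*$ for all viscosity sequences. Lemma 3 gives (c) and $TQ_*=Q_*$.

Clearly (c) implies (b). Assume (b), with limit $Y$. Passing to the limit in (1.4) gives $TY=Y$, so there is a bounded invariant set. By Lemmas 3 and 5, $Y$ solves (VI). This proves (a).

Suppose that every $R(x)$ is relatively compact. Then $R(0)$ is a bounded invariant set, and Lemmas 3, 7 and 5 give (a). If one $R(x)$ is bounded, then all are, because $e(R(y),R(x))\le\|x-y\|$. In finite dimensions this implies (a). Conversely, a solution $Q$ contains $R(x)$ for every $x\in Q$. □

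**Corollary 1.** *Let $T,A,f,\gamma$ be as in Theorem 2.1. Fix $x_0\in H$ and an admissible $\{a_n\}$, and consider all sequences with $x_{n+1}\in W_{a_n}x_n$.*

(i) *If* (VI) *has a solution, then $\operatorname{dist}(x_n,Q_*)\to0$ uniformly over these sequences. For at least one of them, the set of strong cluster points is exactly $Q_*$.*

(ii) *All these sequences converge strongly if and only if* (VI) *has a one-point solution $\{q\}$. They then all converge to $q$.*

*Proof.* The set of possible values of $x_n$ is $X_n$, with $X_0=\{x_0\}$. Given a segment $x_0,\dots,x_k$, let $X_n'$ be the set of values of its continuations at time $n$. Lemma 1 and $\sum a_n=\infty$ give $\mathfrak h(X_n',X_n)\to0$.

(i) The first assertion is part of Theorem 2.1. Since $X_n'\to Q_*$, every segment can be continued to a point arbitrarily close to any given point of $Q_*$. Do this successively, with errors tending to zero, along a sequence in $Q_*$ all of whose tails are dense.

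(ii) If $\{q\}$ is a solution, then $Q_*=\{q\}$. Conversely, suppose that all the sequences converge. If $\limsup_n\operatorname{diam}X_n>2\varepsilon>0$, then every segment can be continued to a point at distance more than $\varepsilon$ from its last point. Repeating this produces a sequence that is not Cauchy. Hence $\operatorname{diam}X_n\to0$, and $\{X_n\}$ converges to a singleton. By Theorem 2.1, this singleton solves (VI). □

We now return to the process of [10], with arbitrary selections in place of nearest points.

**Corollary 2.** *Let $T_1,\dots,T_m:H\to K(H)$ be nonexpansive, and put $\mathcal F=\bigcap_iF(T_i)$. Let $A,f,\gamma$ be as in Theorem 2.1, let $\{a_n\}$ be admissible, and let $0<c<1/(m+1)$. For a given $x_0$, consider all sequences generated by*

$$\begin{cases}
y_n=b_{n,0}x_n+b_{n,1}z_{n,1}+\dots+b_{n,m}z_{n,m},\\
x_{n+1}=a_n\gamma f(x_n)+(I-a_nA)y_n,
\end{cases}$$

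*where $z_{n,i}\in T_ix_n$, $b_{n,i}\ge c$ and $\sum_{i=0}^mb_{n,i}=1$.*

(i) *If every $T_i(H)$ is relatively compact, then the sets of possible values of $x_n$ converge in $K(H)$. The limit does not depend on $x_0$ or $\{a_n\}$. Here $\mathcal F$ may be empty.*

(ii) *With no assumption on the ranges, all the sequences converge strongly if and only if there is $q$ such that $T_iq=\{q\}$ for every $i$ and*

$$\langle(A-\gamma f)q,p-q\rangle\ge0,\qquad(p\in\mathcal F).$$

*Proof.* Define

$$Tx=\Big\{b_0x+\sum_{i=1}^mb_iz_i:\ z_i\in T_ix,\ b_0,\dots,b_m\ge c,\ \sum_{i=0}^mb_i=1\Big\}.$$

This mapping is compact-valued and nonexpansive, and the sequences in question are those of Corollary 1.

In (i), $R(x)$ lies in the closed convex hull of $\{x\}\cup\bigcup_iT_i(H)$, which is compact. So Theorem 2.1 applies.

For (ii), the equality $Tq=\{q\}$ says that $\sum_{i\ge1}b_i(z_i-q)=0$ for all $z_i\in T_iq$ and all permitted weights. The permitted vectors $(b_1,\dots,b_m)$ form a set with nonempty interior, so this is equivalent to $T_iq=\{q\}$ for every $i$. In that case $\|z_i-q\|\le\|p-q\|$ whenever $z_i\in T_ip$. By strict convexity, the point $b_0p+\sum b_iz_i$ is at distance $\|p-q\|$ from $q$ only if every $z_i$ equals $p$. The orbits parallel to $\{q\}$ are therefore exactly the constant sequences in $\mathcal F$. Apply Corollary 1(ii). □

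**Remark 2.2.** (1) Suppose that $T$ is single-valued and $F(T)\ne\emptyset$. By Baillon's theorem [16], the Cesàro means of every orbit converge weakly to a fixed point. Hence the solution $q$ of (1.3) gives a solution $\{q\}$ of (VI), and Theorem 2.1 recovers the theorem of [6]. It does not contain the main theorem of [10], which permits quasi-nonexpansive mappings and does not need (1.1).

(2) In infinite dimensions, boundedness of the sets $R(x)$ is not enough. Let $U$ be the right shift on $\ell_2$, and put $Tx=\{Ux,e_1\}$. Every $R(x)$ is bounded, but every invariant set contains all the unit vectors $e_n$. So (VI) has no solution, and neither scheme converges.

(3) Condition (1.1) cannot simply be omitted from Theorem 2.1, even for single-valued mappings (compare [17]). On $\mathbb R$ take $Tx=-x$, $A=I$ and $\gamma f\equiv1$. Let $a_n=1/(n+2)$ for even $n$ and $a_n=2^{-n}$ for odd $n$. Then $x_{2n+1}\to1$ and $x_{2n}\to-1$.

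### 2.1. Application

In the gradient case, (1.3) is the optimality condition for minimization over $F(T)$. For a general set-valued mapping, the corresponding problem is to minimize the long-run average

$$\overline\Phi(p)=\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\Phi(p_n)$$

over all infinite orbits $p$. Fixed points appear in this problem as the constant orbits.

**Theorem 2.3.** *Let $T:H\to K(H)$ be nonexpansive, and let $\Phi:H\to\mathbb R$ be $\mu$-strongly convex with Lipschitz gradient. Take $A=\nabla\Phi$ and $f=0$, and suppose that* (VI) *has a solution. Then $\overline\Phi$ attains its minimum $\Phi_*$ over all infinite orbits at an orbit contained in $Q_*$. Moreover, every infinite orbit $p$ satisfies*

$$\overline\Phi(p)\ge\Phi_*+\frac\mu2\lim_{n\to\infty}\operatorname{dist}(p_n,Q_*)^2. \tag{2.11}$$

*In particular, $\operatorname{dist}(p_n,Q_*)\to0$ for every minimizing orbit.*

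*Proof.* Let $c_N$ be the minimum of $\sum_{n=0}^{N-1}\Phi(q_n)$ over orbits in $Q_*$. The sequence $\{c_N\}$ is superadditive, so $c_N/N$ has a finite limit. We define $\Phi_*$ to be this limit. Every infinite orbit $q$ in $Q_*$ satisfies $\overline\Phi(q)\ge\Phi_*$.

The infinite orbits in $Q_*$ form a compact shift-invariant space. For each $N$, average the unit masses at the first $N$ shifts of an orbit attaining $c_N$. A weak* cluster point $\nu$ of these averages is invariant, and $\int\Phi(q_0)\,d\nu=\Phi_*$. By Fatou's lemma, $\int\overline\Phi\,d\nu\le\Phi_*$. Thus some orbit in $Q_*$ has average $\Phi_*$.

It remains to prove (2.11), which also shows that $\Phi_*$ is the minimum over all orbits. Let $p$ be an infinite orbit, and put $d=\lim_n\operatorname{dist}(p_n,Q_*)$. Take $D$ containing $p_0$ and $Q_*$. For small $t$, let $x$ be an infinite run with constant step $t$, starting in $Z_t$ and coupled with $p$. Then $x_n\in Z_t$ for all $n$. Summing the one-step case of (1.5) gives

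$$\liminf_{J\to\infty}\frac1J\sum_{n=1}^J\langle\nabla\Phi(x_n),p_n-x_n\rangle\ge-O(t).$$

Put $\varepsilon_t=\mathfrak h(Z_t,Q_*)$. Fix $N$ and suppose that $Nt\le1$. By Lemma 2(ii), every block of $N$ consecutive terms of $x$ stays within $\varepsilon_t+MNt$ of an orbit in $Q_*$. Hence

$$\liminf_{J\to\infty}\frac1J\sum_{n=1}^J\Phi(x_n)\ge\frac{c_N}N-O(\varepsilon_t+Nt).$$

Finally, $\|p_n-x_n\|\ge d-\varepsilon_t$, and strong convexity gives

$$\Phi(p_n)\ge\Phi(x_n)+\langle\nabla\Phi(x_n),p_n-x_n\rangle+\frac\mu2\|p_n-x_n\|^2.$$

Combining these inequalities, we obtain

$$\overline\Phi(p)\ge\frac{c_N}N+\frac\mu2d^2-O(\varepsilon_t+Nt).$$

By Theorem 2.1, $\varepsilon_t\to0$. Let $t\to0$ and then $N\to\infty$. □

Our last example shows that Theorem 2.1 fails if the invariant sets $Z_t$ are replaced by the fixed point sets $F(W_t)$.

**Example 2.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $C=\{(w,s):|w|\le1,\ 0\le s\le1\}$. Define

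$$T(w,s)=\{h(w,s)\}\times[0,1],\qquad h(w,s)=w+\frac{s^2}{25}\big(e^{i\log s}-w\big),\qquad h(w,0)=w.$$

The values of $T$ are segments in $C$. The derivative of $h$ in $w$ is multiplication by $1-s^2/25$, and $|\partial_sh|\le s/5$. Since $(1-s^2/25)^2+s^2/25\le1$, the mapping $T$ is nonexpansive. Extend it by $P_C$, and take $A=I$ and $f=0$. By Theorem 2.1, $Z_t$ converges, and $X_n$ converges to the same limit for admissible steps.

On the other hand, with $\lambda^2=25t/(1-t)$, direct calculation gives

$$F(W_t)=\Big\{\Big(\frac{s^2}{s^2+\lambda^2}\,e^{i\log s},\,s\Big):0<s\le1-t\Big\}\cup\{(0,0)\}.$$

Along $\lambda=e^{-2\pi j}$, the points with $s=\lambda$ converge to $(1/2,0)$. Along $\lambda=e^{-(2j+1)\pi}$, no fixed points converge to $(1/2,0)$. Indeed, if the moduli of their first coordinates tend to $1/2$, then $s/\lambda\to1$, and those coordinates tend to $-1/2$. Thus $F(W_t)$ has neither a Hausdorff nor a Kuratowski limit as $t\to0^+$.
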